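\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CS}{\mathrm{CS}}
\newcommand{\Qs}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}

\title{Gini Bounds on the Deadweight Loss\\ of Multidimensional Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study what the accounts of a single market reveal about the deadweight loss caused by a monopolist who screens consumers with multidimensional tastes. In the Rochet--Chon\'e model with quadratic cost, the loss is at most profit times the Gini coefficient $G$ of the margins earned on individual consumers. The same bound holds with payments, net of any linear part of cost, in place of margins. Neither bound restricts the number of attributes or the (bounded) type distribution, and both are sharp when these are unknown. If the type density is log-concave, the loss is at least profit times $G^{4/3}/24$, in every dimension. A regular one-dimensional quadratic model that reproduces buyers' margins never understates their loss, whereas one that reproduces payments can understate it by any factor. For other convex costs, an extended Gini index replaces $G$ in the upper bound based on margins. Its entropy limit remains valid under arbitrary bounded quasilinear preferences, and for competing sellers with nonnegative margins when each consumer buys from at most one.
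\end{abstract}

\section{Introduction}

We study the deadweight loss of multidimensional screening. A monopolist offers a menu of products with several attributes. Consumers are privately informed about the value of each attribute, and the seller distorts the menu to limit their rents (Mussa and Rosen, 1978; Armstrong, 1996; Rochet and Chon\'e, 1998). Measuring the surplus that these distortions destroy is a main reason for estimating such models.

The usual approach recovers the primitives and then computes the loss. Crawford and Shum (2007) and Luo, Perrigne, and Vuong (2018) do so with one-dimensional types. Aryal and Zincenko (arXiv:1411.6250; henceforth AZ) carry the approach to the Rochet--Chon\'e model. Their baseline method needs every attribute to be observed, a quadratic cost, a regular equilibrium, and an analytic or parametric density with which to extrapolate to bunched and excluded consumers. They note that unobserved attributes and competing sellers lie beyond it. They also suggest that a one-dimensional model, applied to a multidimensional market, may make the market look more efficient than it is.

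We show that the loss can be bounded without recovering any of the type distribution. Call the payment of a consumer, less the cost of serving her, her \emph{margin}. With quadratic cost, any number of attributes, and any bounded type distribution,
\begin{equation}\label{eq:main}
\text{deadweight loss}\ \le\ \text{profit}\times\text{Gini coefficient of margins}.
\end{equation}
A market whose margins have Gini coefficient $G$ therefore realizes at least the share $1/(1+G)$ of the efficient surplus. Margins can be replaced by payments, net of any linear part of cost. In particular, if cost has no linear part, the list of bills is all that is needed, and no attribute has to be observed.

We develop this result in four steps. First, we prove (\ref{eq:main}) and a version for general convex costs, in which the curvature of cost selects a member of the extended Gini family (Theorem \ref{thm:upper}). Second, we show that these bounds are sharp when the number of attributes is unknown. For finitely supported data and quadratic or isoelastic cost, every loss between zero and the bound is attained (Theorem \ref{thm:sharp}).

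Third, under quadratic cost we obtain reverse inequalities. If the type density is log-concave, then
\[
G^{4/3}/24\ \le\ \text{deadweight loss}/\text{profit}\ \le\ G
\]
in every dimension (Theorem \ref{thm:lower}). In this class the loss is small relative to profit if and only if margins are nearly equal. We also find, up to closure, all combinations of consumer surplus and loss that are compatible with given profit and $G$ (Theorem \ref{thm:region}).

Fourth, we determine how a one-dimensional model can err under quadratic cost (Theorem \ref{thm:oned}). Among buyers, (\ref{eq:main}) is an \emph{identity} in every regular one-dimensional market. Such a model therefore cannot understate buyers' loss if it reproduces their margins. If it reproduces payments only, it can understate the loss by any factor, even when the truth has just two dimensions.

The idea behind (\ref{eq:main}) is the following. The seller could offer every product at cost plus a fee $t$. A consumer would accept exactly when her margin plus her own deadweight loss exceeds $t$. Moving such consumers a small part of the way toward that offer is also incentive compatible, and under quadratic cost it creates surplus at twice the rate of their current loss. Optimality thus yields one inequality for each $t$, and these integrate to a Gini coefficient. No description of bunching is needed. This matters, because its geometry is delicate even for uniform types on a square (McCann, Rankin, and Zhang, 2024).

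The closest earlier work is Bergemann, Heumann, and Morris (2023). For one-dimensional types and cost $q^\eta/\eta$, they show that an optimal menu realizes at least $1/\eta$ of the efficient surplus when $\eta\ge2$, and they find the frontier of consumer surplus and profit. Their bounds are worst cases over all markets. Their efficiency bound is the case of ours in which the Gini index takes its largest possible value, and we use their extremal Pareto distributions in Theorem \ref{thm:region}. Kremer and Snyder (2018) study worst-case pricing distortions for a single good. Kang and Vasserman (2022) and Thereze and Vaidya (2026) bound welfare changes from observed prices and quantities. Cost-based tariffs appear in Armstrong (1996, 1999). Other borrowed techniques are credited where they are used. We are not aware of an earlier result that ties the loss from screening to the observed dispersion of margins or payments, even in one dimension.

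The results have limits. The cost of a product may not depend on who buys it, which rules out insurance markets. The researcher must observe margins, or else know the linear part and the elasticity of cost. We do not find the identified set for a \emph{known} number of attributes, and we do not claim that the exponent $4/3$ is optimal.

\medskip
\textbf{Notations.} For a bounded random variable $Y\ge0$, let $Y^\downarrow(v)$, $v\in(0,1)$, be its decreasing quantile function. For $\rho\in(0,1]$ put $\psi_\rho(v)=(v-v^{1+\rho})/\rho$, and put $\psi_0(v)=-v\log v$. Define
\[
\Gamma_\rho(Y)=\int_0^\infty\psi_\rho\big(\Pr(Y>y)\big)\,dy=\int_0^1\psi_\rho'(v)\,Y^\downarrow(v)\,dv,
\qquad G_\rho(Y)=\frac{\Gamma_\rho(Y)}{\E Y}.
\]
Then $\Gamma_1(Y)=\frac12\E|Y-Y'|$ for an independent copy $Y'$, so $G_1$ is the Gini coefficient. More generally, $\rho G_\rho$ is the extended Gini coefficient of Yitzhaki (1983), and $\Gamma_0$ is the cumulative residual entropy of Rao et al.\ (2004). We write $\Gamma_\rho(H)$ when $Y$ has law $H$, and $\Gamma_\rho(Y\mid A)$ for the conditional law given an event $A$. The Euclidean norm is $|\cdot|$.

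\section{The Model}

Consumers form a nonatomic probability space. A consumer of type $\theta\in\R^J$ who obtains the product $q\in\Qs$ and pays $p$ has utility $\theta\cdot q-p$. Serving her costs $C(q)$. The outside option is normalized to $(0,0)$.

\begin{assumption}\label{as:basic}
The type $\theta$ is bounded, and $1\le J<\infty$. The product space $\Qs$ is $\R^J$ or $\R^J_+$. The cost $C$ is convex and continuously differentiable, $C(0)=0$, and $C(q)/|q|\to\infty$ as $|q|\to\infty$.
\end{assumption}

We maintain this assumption except in Appendix \ref{sec:comp}. The type need not have a density or a convex support.

A \emph{mechanism} is a bounded random contract $(Q,P)$ such that, outside a null set, each consumer weakly prefers her contract to every other consumer's and to $(0,0)$. Let $q^*$ be a measurable maximizer of $\theta\cdot q-C(q)$, and define
\[
U=\theta\cdot Q-P,\qquad M=P-C(Q),\qquad S=\theta\cdot q^*-C(q^*),\qquad D=S-U-M\ge0 .
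\]
These are the consumer's rent, margin, efficient surplus, and deadweight loss. Profit, consumer surplus, and aggregate loss are
\[
\Pi=\E M,\qquad \CS=\E U,\qquad L=\E D .
\]
All three average over the whole population, including those who buy nothing. We call consumers with $M>0$ \emph{buyers}, and we call $(\Pi+\CS)/\E S$ the \emph{efficiency ratio}.

A mechanism is \emph{optimal} if it maximizes $\Pi$. It is \emph{undominated} if $M\ge0$ and no mechanism with nonnegative margins raises profit while leaving every consumer at least as well off. The second notion also covers a regulated seller who may not price below cost and maximizes profit plus a nonnegatively weighted sum of rents.

Our bounds depend on cost through a single number.

\begin{assumption}\label{as:rho}
For some $\rho\in[0,1]$, almost every consumer, and all $q\in\Qs$,
\begin{equation}\label{eq:rho}
(\theta-\nabla C(q))\cdot(q^*-q)\ \ge\ (1+\rho)\,\big[S-\theta\cdot q+C(q)\big].
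\end{equation}
\end{assumption}

The left side is the rate at which surplus starts to rise on the way from $q$ to $q^*$, and the bracket is the total rise. The number $\rho$ plays the role of the symmetry coefficient of Bauschke, Bolte, and Teboulle (2017). Results that use payments instead of margins need a functional form.

\begin{assumption}\label{as:par}
One of the following holds.
\begin{itemize}
\item[(a)] (Quadratic cost.) $\Qs=\R^J$ and $C(q)=\alpha\cdot q+\frac12q^\top Bq$ with $B$ symmetric and positive definite. We set $\rho=1$.
\item[(b)] (Isoelastic cost.) $\Qs=\R^J_+$, $C(q)=\alpha\cdot q+\sum_j\beta_jq_j^\eta/\eta$ with $\beta_j>0$ and $\eta\ge2$, and $\theta\ge\alpha$ coordinatewise. We set $\rho=1/(\eta-1)$.
\end{itemize}
In both cases, $R=P-\alpha\cdot Q$ is the \emph{net payment}.
\end{assumption}

Case (a) contains the baseline cost function of AZ and also allows interactions among attributes.

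\begin{lemma}\label{lem:basic}
(a) Optimal mechanisms are undominated. (b) Assumption \ref{as:rho} always holds with $\rho=0$. It holds with $\rho=\sqrt{a/b}$ if $\Qs=\R^J$ and $C$ is twice continuously differentiable with Hessian eigenvalues in $[a,b]\subset(0,\infty)$. Under Assumption \ref{as:par}, it holds with the value of $\rho$ stated there.
\end{lemma}

\section{Identification}

Suppose that the researcher knows the distribution of $M$, or that of $R$, in one market. She need not know $J$, the type distribution, or the menu. Our main result bounds the loss from either distribution.

\begin{theorem}\label{thm:upper}
\begin{itemize}
\item[(a)] Under Assumption \ref{as:rho}, every undominated mechanism satisfies
\[
L\le\Gamma_\rho(M).
\]
Moreover, $\E[D\mid M>t_0]\le\Gamma_\rho(M\mid M>t_0)$ for every $t_0\ge0$ with $\Pr(M>t_0)>0$.
\item[(b)] Under Assumption \ref{as:par}, every optimal mechanism satisfies
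\[
\Pi=\frac{\E R}{1+\rho},\qquad L\le\frac{\Gamma_\rho(R)}{1+\rho}.
\]
\end{itemize}
Hence, if $\Pi>0$, then $L\le\Pi G$ and the efficiency ratio is at least $1/(1+G)$, where $G=G_\rho(M)$ in case (a) and $G=G_\rho(R)$ in case (b).
\end{theorem}

The proof is in Appendix \ref{sec:proofs}, as are all others. The first inequality includes the loss from exclusion, although the types of excluded consumers are never seen. Only their number enters, through the mass of $M$ at zero. If that number is unknown, the case $t_0=0$ bounds the loss among buyers from data on buyers alone.

\begin{example}
Suppose that margins are uniform on $[0,\bar m]$. Then $G_\rho(M)=1/(2+\rho)$. The market realizes at least $3/4$ of the efficient surplus if cost is quadratic, and at least $2/3$ for every cost that satisfies Assumption \ref{as:basic}.
\end{example}

Next, we show that the bounds exhaust the information in the data.

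\begin{theorem}\label{thm:sharp}
Let $\rho\in(0,1]$ and $\lambda\in[0,1]$, and let $H$ be a finitely supported distribution on $[0,\infty)$ with positive mean. There is a market satisfying Assumption \ref{as:par}-(b) with $\eta=1+1/\rho$, and an optimal mechanism for it, such that
\[
M\sim H,\qquad R=(1+\rho)M,\qquad \CS=0,\qquad L=\lambda\,\Gamma_\rho(H).
\]
If $\rho=1$, the market can be taken to satisfy Assumption \ref{as:par}-(a).
\end{theorem}

For finitely supported data on margins, or on net payments, with $\rho>0$ and $J$ unknown, the identified sets under the hypotheses of Theorem \ref{thm:upper} are therefore exactly
\[
L\in[0,\Pi G],\qquad \text{efficiency ratio}\in\Big[\frac1{1+G},\,1\Big].
\]
Since $\Gamma_\rho(H)\uparrow\Gamma_0(H)$ as $\rho\downarrow0$, the bound for $\rho=0$ cannot be improved either. Appendix \ref{sec:smooth} shows that every bounded $H$, and every point of these intervals, is approached by markets with smooth positive type densities.

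At the lower endpoint, consumers are sorted perfectly because different groups care about different attributes. A shape restriction on the density rules this out and makes the Gini coefficient informative from both sides.

\begin{theorem}\label{thm:lower}
Suppose that Assumption \ref{as:par}-(a) holds, that the mechanism is optimal with $\Pi>0$, and that $\theta$ has a density $f$. Let $G=G_1(M)$.
\begin{itemize}
\item[(a)] If $f$ is log-concave, then $\Pi G^{4/3}/24\le L\le\Pi G$.
\item[(b)] Suppose that $f$ is supported on a compact convex set $\Theta$ and that, for some $N\ge J$,
\[
f(z+\lambda(x-z))\ge\lambda^{N-J}f(x)\qquad\text{for all }x,z\in\Theta,\ \lambda\in(0,1).
\]
Then $\Pi G/[13(N+3)^2]\le L\le\Pi G$.
\end{itemize}
\end{theorem}

Part (a) is free of the dimension. Part (b) has exponent one, at the price of a constant that depends on $N$. It applies with $N=J$ to uniform densities. It applies with $N=J+\operatorname{diam}(\Theta)\sup|\nabla\log f|$ to the positive, continuously differentiable densities assumed by AZ.

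The Gini coefficient also restricts consumer surplus.

\begin{theorem}\label{thm:region}
Consider all markets satisfying Assumption \ref{as:par}-(a), with any $J$, and their optimal mechanisms with $\Pi>0$. The closure of the set of triples $(G_1(M),\,L/\Pi,\,\CS/\Pi)$ is
\[
\big\{(g,l,s):\ 0\le l\le g\le1,\ \ 0\le s\le2\sqrt l\,\big\}.
\]
In particular, the seller captures at least the share $(1+\sqrt{G_1(M)})^{-2}$ of the efficient surplus.
\end{theorem}

Setting $G_1(M)=1$ gives the one-dimensional guarantee of $1/4$ in Bergemann, Heumann, and Morris (2023). The inequality $s\le2\sqrt l$ is their surplus frontier, which thus holds in every dimension.

\subsection{Discussion}

\subsubsection{Dimensionality}

We now ask what happens when a one-dimensional model is fitted to a multidimensional market. Call a market \emph{regular one-dimensional} if $\Qs=\R_+$, $C(q)=q^2/2$, and the type lies in a compact interval of $\R_+$, with a density that is continuous and positive in the interior and a nondecreasing virtual value $\theta-(1-F(\theta))/f(\theta)$. Here $F$ is the distribution function.

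\begin{theorem}\label{thm:oned}
\begin{itemize}
\item[(a)] The optimal mechanism of a regular one-dimensional market satisfies
\[
\E[D\mid M>0]=\Gamma_1(M\mid M>0).
\]
Hence no market satisfying Assumption \ref{as:rho} with $\rho=1$ has an undominated mechanism with the same distribution of buyers' margins and a larger loss per buyer.
\item[(b)] Let $a\ge3$. The regular one-dimensional market with $\theta$ uniform on $[a,a+1]$ has $L=1/6$ and $\CS=a/2-1/6$. There is a market with $\Qs=\R^2$ and $C(q)=|q|^2/2$ whose optimal mechanism has the same distribution of payments and the same profit, but $L=(2a+1)/12$ and $\CS=0$.
\end{itemize}
\end{theorem}

The bias in the loss suggested by AZ is thus possible, and unbounded, when the model is fitted to payments. For the loss among buyers, it has the opposite sign, or vanishes, when the model reproduces their margins.

\begin{example}[From Wilson, 1993]
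Let $\theta$ be uniform on the positive quarter of the unit disk and let $C(q)=|q|^2/2$, as in the Monte Carlo design of AZ. The optimal allocation is $Q=\frac12(3-|\theta|^{-2})_+\,\theta$, which is the one-dimensional solution for the type $|\theta|$. Direct integration gives $\Pi=(\log3)/8$ and $\E[D\one\{M>0\}]=(\log3-8/9)/8$. By Theorem \ref{thm:oned}-(a), their ratio, about $0.19$, is exactly the Gini coefficient of buyers' margins.
\end{example}

\subsubsection{Consumer Heterogeneity}

The seller may offer different menus to groups of consumers that the researcher cannot distinguish. Theorem \ref{thm:upper} then holds within each group. Since $\psi_\rho$ is concave, $\Gamma_\rho$ is concave in the distribution, so the bounds remain valid for the pooled data. Observing the groups can only tighten them.

\subsubsection{Utility Specification}

Suppose that utility is $\theta\cdot v(q)+w(q)-p$, where $v$ is one-to-one and $v$ and $w$ are common to all consumers. Take $v(q)$ as the product, $p-w(q)$ as the price, and $C-w$ as the cost. Margins and losses are unchanged. Theorem \ref{thm:upper}-(a) therefore applies, without knowledge of $v$ or $w$, whenever the transformed model satisfies Assumptions \ref{as:basic} and \ref{as:rho}. For instance, a concave quadratic $w$ with $v(q)=q$, constant marginal cost, and unconstrained efficient quantities gives $\rho=1$. Appendix \ref{sec:comp} treats preferences that are not linear in the type.

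\section{Estimation}

The upper bound is a linear combination of order statistics, so estimating it requires no derivative of the tariff and no classification of consumers. Let $Y^*=M$ in the setting of Theorem \ref{thm:upper}-(a), and $Y^*=R/(1+\rho)$ in that of Theorem \ref{thm:upper}-(b). We observe an i.i.d.\ sample of a measurement $Y$ of $Y^*$, sorted as $Y_{(1)}\ge\dots\ge Y_{(n)}$, and compute
\[
\hat\Gamma=\sum_{i=1}^n\Big[\psi_\rho\Big(\frac in\Big)-\psi_\rho\Big(\frac{i-1}n\Big)\Big]Y_{(i)} .
\]

\begin{theorem}\label{thm:est}
Suppose that the hypotheses of Theorem \ref{thm:upper}-(a) or (b) hold with $\rho>0$, that $Y\in[0,\bar y]$, and that $\E[Y\mid Y^*]=Y^*$. For every $n$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
|\hat\Gamma-\Gamma_\rho(Y)|\le e_n\quad\text{and}\quad L\le\hat\Gamma+e_n,\qquad\text{where }e_n=\frac{\bar y}{\rho}\sqrt{\frac{\log(2/\delta)}{2n}} .
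\]
\end{theorem}

Without measurement error, $\hat\Gamma$ estimates the upper endpoint at the parametric rate, whatever the dimension. Conditionally unbiased errors can make the bound conservative, but they do not invalidate it.

\section{Conclusion}

We have shown that the dispersion of margins across consumers sharply limits the surplus that optimal screening can destroy. Under quadratic cost the relevant measure is the Gini coefficient. It is exact among the buyers of a regular one-dimensional market, and with log-concave types it bounds the loss from both sides in every dimension.

Two questions remain open. One is whether the exponent $4/3$ in Theorem \ref{thm:lower}-(a) can be replaced by one with a universal constant. The other is to find the sharp upper bound on consumer surplus given the whole distribution of margins, and not only its mean and Gini coefficient.

\appendix

\section{Appendix: Extensions}

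\subsection{Arbitrary Preferences and Competing Sellers}\label{sec:comp}

Let there be finitely many sellers $k$, each with an arbitrary set of products and a cost for each product. Consumers have arbitrary quasilinear preferences and buy at most one contract from one seller. Suppose that each consumer's greatest surplus $S_k$ from a product of seller $k$ is attained, measurable, and bounded. Let $S=\max\{0,\max_kS_k\}$. Let $U\ge0$ be her rent, and let $M_k$ be the margin that seller $k$ earns on her, which is zero if she does not buy from $k$. Put $M=\sum_kM_k$ and $L=\E[S-U-M]$. This loss includes that from buying from the wrong seller.

\begin{theorem}\label{thm:comp}
Suppose that $M_k\ge0$ for all $k$, and that no seller gains by adding to its menu all of its products at cost plus $t$, for any $t>0$. Then $L\le\Gamma_0(M)$.
\end{theorem}

The hypothesis holds in every pure-strategy Nash equilibrium in menus with nonnegative margins.

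\subsection{Smooth Type Distributions}\label{sec:smooth}

The extremal markets constructed below have types concentrated on curves and points. The next lemma shows that this is inessential.

\begin{lemma}\label{lem:stab}
Fix a cost as in Assumption \ref{as:par}. Every bounded type distribution has an almost surely unique optimal mechanism. If type distributions supported in one compact box converge weakly, so do the laws of $(\theta,Q,P)$ under their optimal mechanisms.
\end{lemma}

Every distribution on a box is a weak limit of distributions with smooth positive densities on it. Along such a sequence $\Pi$, $\CS$, $L$, and the laws of $M$ and $R$ converge. Also, every bounded $H$ is a limit of finitely supported distributions along which $\Gamma_\rho$ converges. So the constructions in Theorems \ref{thm:sharp}, \ref{thm:region}, and \ref{thm:oned}-(b) can all be approximated by markets with smooth positive densities.

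\section{Appendix: Proofs}\label{sec:proofs}

We start with some conventions. For a mechanism, let $u(x)$ be the supremum of $x\cdot q-p$ over its contracts and $(0,0)$. Then $u$ is convex, Lipschitz, and nonnegative, $U=u(\theta)$, and $Q$ is a subgradient of $u$ at $\theta$. When consumers choose from a compact set of contracts, we fix a measurable selection of their best choices.

Utility is linear in the contract and $\Qs$ is a convex cone. Hence \emph{a nonnegative linear combination of mechanisms is a mechanism}. Write $W=\theta-\nabla C(Q)$. If the allocation and the rent are changed to $Q+\varepsilon Z$ and $U+\varepsilon z$, with $(Z,z)$ bounded, then the margin $M=\theta\cdot Q-C(Q)-U$ changes by
\begin{equation}\label{eq:var}
\varepsilon\,(W\cdot Z-z)+o(\varepsilon),
\end{equation}
uniformly over consumers.

Under Assumption \ref{as:par}, we replace $\theta$ by $\theta-\alpha$ and $P$ by $R$, and change coordinates linearly, so that $C(q)=|q|^2/2$ or $C(q)=\sum_jq_j^\eta/\eta$. This leaves $U,M,S,D$ unchanged and makes $R=P$. We put $\nu=1+\rho$, and $\eta=2$ in the quadratic case. Then $1/\nu+1/\eta=1$ and $\theta\cdot q^*=\nu S$.

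Finally, let
\[
K_Y(v)=\int_0^vY^\downarrow=\max\{\E[aY]:0\le a\le1,\ \E a=v\}.
\]
Fubini's theorem gives
\begin{equation}\label{eq:K}
\Gamma_\rho(Y)=(1+\rho)\int_0^1v^{\rho-1}K_Y(v)\,dv-\E Y .
\end{equation}
So $\Gamma_\rho$ is subadditive and positively homogeneous, and it weakly increases under mean-preserving spreads. For $\rho>0$ we have $|\psi_\rho'|\le1/\rho$ and $\int_0^1\psi_\rho'=0$, whence
\begin{equation}\label{eq:abs}
\Gamma_\rho(Y)\le\E|Y-t|/\rho\qquad\text{for every }t\in\R .
\end{equation}

\paragraph{Proof of Lemma \ref{lem:basic}.}
(a) It suffices to show that $M\ge0$, which is a standard argument (Armstrong, 1996). Let the consumers with $M<0$ choose from $(0,0)$ and the closure of the set of contracts with nonnegative margins. Let all others keep their contracts. This is a mechanism, and it is strictly more profitable if $\Pr(M<0)>0$.

(b) The case $\rho=0$ is concavity of $\theta\cdot q-C(q)$. For the second case, let $-h(s)$ be the second derivative of surplus along $q+s(q^*-q)$. The first derivative vanishes at $s=1$. So the left side of (\ref{eq:rho}) is $\int_0^1h(s)\,ds$, and the bracket is $\int_0^1s\,h(s)\,ds$. The positive and negative parts of $1-(1+\rho)s$ have integrals $1/[2(1+\rho)]$ and $\rho^2/[2(1+\rho)]$. Since $h/|q^*-q|^2\in[a,b]$, inequality (\ref{eq:rho}) holds if $a\ge b\rho^2$.

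Under Assumption \ref{as:par}, put $c=\nabla C(q)$. We claim that
\begin{equation}\label{eq:amgm}
c\cdot q^*\le\rho\,\theta\cdot q+(1-\rho)\,c\cdot q .
\end{equation}
In the quadratic case both sides equal $\theta\cdot q$. In the isoelastic case $q_j=c_j^\rho$ and $q_j^*=\theta_j^\rho$. So $c_jq_j^*=(\theta_jq_j)^\rho(c_jq_j)^{1-\rho}$, and (\ref{eq:amgm}) follows from the inequality between weighted geometric and arithmetic means. As $\theta\cdot q^*=\nu S$ and $\nu C(q)=\rho\,c\cdot q$, inequality (\ref{eq:amgm}) is a rearrangement of (\ref{eq:rho}). \qed

\medskip
The next lemma integrates the inequalities that optimality will provide. For $\rho=0$ it is the classical comparison with the Hardy--Littlewood maximal function (Blackwell and Dubins, 1963).

\begin{lemma}\label{lem:rearr}
Let $X$ and $Y\ge0$ be bounded, and let $\rho\in[0,1]$. Suppose that
\begin{equation}\label{eq:hyp}
\E\big[\{(1+\rho)(X-Y)-(X-t)\}\,\one\{X>t\}\big]\le0\qquad\text{for all }t\in\R .
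\end{equation}
Then $\E X-\E Y\le\Gamma_\rho(Y)$.
\end{lemma}

\paragraph{Proof.}
Fix $v\in(0,1)$ and let $t=X^\downarrow(v)$. Letting thresholds increase to $t$ shows that (\ref{eq:hyp}) also holds with $\one\{X\ge t\}$. Some convex combination $a$ of the two indicators has $\E a=v$. Then $\E[aX]=K_X(v)$ and $\E[aY]\le K_Y(v)$. Therefore
\[
\rho K_X(v)+vX^\downarrow(v)\le(1+\rho)K_Y(v).
\]
After multiplication by $v^{\rho-1}$, the left side is $(v^\rho K_X)'$ almost everywhere. Integrate over $(0,1)$, and use $K_X(1)=\E X$ and (\ref{eq:K}). \qed

\paragraph{Proof of Theorem \ref{thm:upper}.}
(a) Let $X=S-U=M+D$. Let $A$ be either the whole population, with $t_0=0$, or the event $\{M>t_0\}$. Thus $M\ge t_0$ on $A$ and $M\le t_0$ off $A$. Fix $t\ge t_0$ and define
\[
(\hat Q,\hat P)=\begin{cases}(q^*,\,C(q^*)+t)&\text{if }X>t,\\ (Q,P)&\text{otherwise.}\end{cases}
\]
This is a best choice from the old contracts together with all products priced at cost plus $t$. So it is a mechanism. Hence so is
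\[
(Q_\varepsilon,P_\varepsilon)=(1-\varepsilon)(Q,P)+\varepsilon(\hat Q,\hat P),\qquad\varepsilon\in(0,1).
\]
Its rent is $U+\varepsilon(X-t)_+$. By convexity of $C$, its margin $M_\varepsilon$ is at least $t_0$ on $A$.

Give $(Q_\varepsilon,P_\varepsilon)$ to the consumers in $A$. Let every other consumer choose between her old contract and the closure of the set of contracts now given to $A$. The result is a mechanism, since members of $A$ get at least $U$ and so do not prefer any old contract. Nobody is worse off, and margins are nonnegative. Margins outside $A$ do not fall, because a consumer who switches yields at least $t_0$. As the original mechanism is undominated, $\E[(M_\varepsilon-M)\one_A]\le0$.

Divide by $\varepsilon$ and let $\varepsilon\to0$. By (\ref{eq:var}),
\[
\E\big[\{W\cdot(q^*-Q)-(X-t)\}\,\one\{X>t\}\ \big|\ A\big]\le0 .
\]
By (\ref{eq:rho}), $W\cdot(q^*-Q)\ge(1+\rho)(X-M)$. So (\ref{eq:hyp}) holds conditionally on $A$, with $Y=M$, for all $t\ge t_0$. On $A$ we have $X\ge M\ge t_0$. For $t<t_0$, the integrand in (\ref{eq:hyp}) is therefore pointwise no larger than at $t_0$, so (\ref{eq:hyp}) holds for all $t$. Lemma \ref{lem:rearr} gives $\E[D\mid A]\le\Gamma_\rho(M\mid A)$.

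(b) For $s>0$, the mechanism $(sQ,sP)$ has profit $s\E P-s^\eta\E C(Q)$. This is maximized at $s=1$, so
\begin{equation}\label{eq:scale}
\E P=\eta\,\E C(Q),\qquad\Pi=\E P/\nu .
\end{equation}
Put $\kappa=1-\rho$, and now let $X=S-\kappa U$. For $t\in\R$, let $(\hat Q,\hat P)$ be $(q^*,C(q^*)+t)$ if $X>t$, and $(\kappa Q,\kappa P)$ otherwise. As before, this is a mechanism, and so is $(1-\varepsilon\kappa)(Q,P)+\varepsilon(\hat Q,\hat P)$. The latter has rent $U+\varepsilon(X-t)_+$ and allocation $Q+\varepsilon(q^*-\kappa Q)\one\{X>t\}$. Optimality and (\ref{eq:var}) give
\[
\E\big[\{W\cdot(q^*-\kappa Q)-(X-t)\}\,\one\{X>t\}\big]\le0 .
\]
By (\ref{eq:amgm}), $\theta\cdot q^*=\nu S$, and $\nu\kappa=1-\rho^2$,
\[
W\cdot(q^*-\kappa Q)\ \ge\ \nu S-\theta\cdot Q\ =\ \nu(X-Y),\qquad\text{where }Y=\frac{P+\rho^2U}{\nu}.
\]
So Lemma \ref{lem:rearr} applies. With subadditivity and (\ref{eq:abs}), it yields
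\[
\E X-\E Y\le\Gamma_\rho(Y)\le\frac{\Gamma_\rho(P)}{\nu}+\frac\rho\nu\,\E U .
\]
By (\ref{eq:scale}),
\[
L=\E X-\rho\,\E U-\frac{\E P}{\nu}=\E X-\E Y-\frac\rho\nu\,\E U\le\frac{\Gamma_\rho(P)}\nu .
\]
The last claim follows because the efficiency ratio is $(\Pi+\CS)/(\Pi+\CS+L)\ge\Pi/(\Pi+L)$. \qed

\medskip
To construct extremal markets, we place types on a curve and use the usual virtual surplus bound along it. Related path arguments appear in Wilson (1993) and Haghpanah and Hartline (2014).

\begin{lemma}\label{lem:curve}
Let $q:(0,1)\to\Qs$ be bounded and measurable. Put $c(v)=\nabla C(q(v))$ and $\theta(v)=v^{-1}\int_0^vc$. Let the type be $\theta(\xi)$, with $\xi$ uniform on $(0,1)$. Then no mechanism earns more than $\int_0^1[c\cdot q-C(q)]\,dv$. A mechanism with $Q=q(\xi)$ and $u(\theta(1))=0$ earns exactly this amount.
\end{lemma}

\paragraph{Proof.}
Take any mechanism. The maps $\theta(\cdot)$ and $u(\theta(\cdot))$ are bounded and locally Lipschitz on $(0,1]$. Suppose that both are differentiable at $v$, and that $z$ is a subgradient of $u$ at $\theta(v)$. Then $u(\theta(\cdot))-z\cdot\theta(\cdot)$ is minimized at $v$, so $(u\circ\theta)'(v)=z\cdot\theta'(v)$. Since $v\theta'=c-\theta$, integration by parts gives
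\[
\E U=u(\theta(1))+\E[Q\cdot(\theta-c(\xi))].
\]
Hence $\Pi=\E[c(\xi)\cdot Q-C(Q)]-u(\theta(1))$. The integrand is maximized at $Q=q(\xi)$, and $u\ge0$. \qed

\medskip
We also use the following way of \emph{joining} two markets. Let both have cost $\sum_j|q_j|^\eta/\eta$, and place them on disjoint sets of attributes. Mix the two populations in any proportions, and give each its own optimal mechanism. Payments are nonnegative, so nobody prefers a contract of the other group. The joint mechanism is optimal. Indeed, any mechanism for the mixture, restricted to one group and stripped of the attributes that the group does not value, is a mechanism for that group with no higher cost.

\paragraph{Proof of Theorem \ref{thm:sharp}.}
Let $m_1<\dots<m_n$ be the positive support points of $H$. Put $m_0=0$ and $\sigma_j=H([m_j,\infty))$, and define $b_j>0$ by $b_j^\nu/\nu=m_j-m_{j-1}$. In Lemma \ref{lem:curve}, take $J=n$ and
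\[
q_j(v)=b_j^\rho\,\one\{v<\sigma_j\},\qquad c_j(v)=b_j\one\{v<\sigma_j\},\qquad\theta_j(v)=b_j\min\{1,\sigma_j/v\}.
\]
These are comonotone equal-revenue values, and we sell the attributes separately (cf.\ Carroll, 2017), charging $P=\sum_jb_jq_j$. Since $\theta_j\le b_j$, no contract gives anyone positive utility. Each consumer gets zero from her own. So this is a mechanism with $U=0$, and it is optimal by Lemma \ref{lem:curve}. Its margin is
\[
M=P/\nu=\sum_j(m_j-m_{j-1})\one\{\xi<\sigma_j\},
\]
which has law $H$. Its loss is
\[
L=\sum_j\frac{b_j^\nu}{\nu}\int_{\sigma_j}^1\Big(\frac{\sigma_j}{v}\Big)^{\nu}dv=\sum_j(m_j-m_{j-1})\,\psi_\rho(\sigma_j)=\Gamma_\rho(H).
\]

In a second market, a share $H(\{m_j\})$ of consumers value only attribute $j$, at $(\nu m_j)^{1/\nu}$ per unit. The remaining consumers have type zero. Sell each consumer her efficient product at its full value. This is a mechanism, and it is optimal because it extracts all surplus. It has $M\sim H$, $P=\nu M$, and $U=D=0$.

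Join the two markets with weights $\lambda$ and $1-\lambda$. When $\rho=1$, every step is valid on $\R^J$ as well as on $\R^J_+$. \qed

\paragraph{Proof of Theorem \ref{thm:lower}.}
The upper bounds are Theorem \ref{thm:upper}. Both hypotheses on $f$ survive the normalization of cost. After it, $Q=\nabla u(\theta)$ almost surely, $W=\theta-Q$, and $\E|W|^2=2L$. By (\ref{eq:scale}), $\E P=\E|Q|^2=2\Pi$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:cs}
\CS=\E[W\cdot Q]\le2\sqrt{\Pi L}.
\end{equation}
This inequality does not use the density.

(a) We exploit the strong convexity of $|x|^2$ along segments, as Bobkov (2007) does to bound isoperimetric constants. Let $X(x)=|x|^2/2-u(x)$, so that $X(\theta)=M+D$ and $\nabla X(\theta)=W$. Let $t$ be a median of $X(\theta)$. Choose a Borel set $A$ of probability $1/2$ with $\{X>t\}\subseteq A\subseteq\{X\ge t\}$. Put $f_1=2f\one_A$ and $f_0=2f\one_{A^c}$.

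We use the following facts from McCann (1997). There is a convex function $\varphi$ whose gradient $T$ transports $f_0$ to $f_1$. For $s\in[0,1]$, the map $T_s=(1-s)\,\mathrm{id}+sT$ transports $f_0$ to a density $f_s$. For $f_0$-almost every $x$,
\[
f_0(x)=f_s(T_sx)\,\det\big[(1-s)I+s\nabla^2\varphi(x)\big],
\]
where $\nabla^2\varphi$ is the Alexandrov Hessian. Log-concavity of the determinant and of $f$ gives
\[
f_s(T_sx)\le f_0(x)^{1-s}f_1(Tx)^s\le2f(T_sx).
\]
Hence $f_s\le2f$ almost everywhere.

Let $\theta_0\sim f_0$, $\theta_s=T_s\theta_0$, and $\ell^2=\E|\theta_1-\theta_0|^2$. Then $\E|\nabla X(\theta_s)|^2\le4L$. The function $X$ is locally Lipschitz and each $\theta_s$ has a density, so the chain rule holds along the segments for almost every $s$. It gives
\begin{equation}\label{eq:lip}
|\E X(\theta_s)-\E X(\theta_{s'})|\le2|s-s'|\,\ell\sqrt L .
\end{equation}
Since $\E X(\theta_1)-\E X(\theta_0)=2\E|X(\theta)-t|$, inequalities (\ref{eq:abs}) and (\ref{eq:lip}) imply
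\begin{equation}\label{eq:gl}
\Gamma_1(M)\le\E|M-t|\le\E|X(\theta)-t|+L\le\ell\sqrt L+L .
\end{equation}

It remains to bound $\ell$. Because $u+X=|\cdot|^2/2$,
\[
\frac{\ell^2}8=\E\Big[\frac{u(\theta_0)+u(\theta_1)}2-u(\theta_{1/2})\Big]+\E\Big[\frac{X(\theta_0)+X(\theta_1)}2-X(\theta_{1/2})\Big]\le\CS+\ell\sqrt L .
\]
Here we used $u\ge0$, $(f_0+f_1)/2=f$, and (\ref{eq:lip}). Thus $\ell\le4\sqrt L+\sqrt{16L+8\,\CS}$. Put $l=L/\Pi\le G\le1$. By (\ref{eq:cs}) and (\ref{eq:gl}),
\[
G\le5l+4\sqrt{l^2+l^{3/2}}\le(5+4\sqrt2)\,l^{3/4}.
\]
The claim follows since $(5+4\sqrt2)^{4/3}<24$.

(b) There is $z\in\Theta$ with $u(z)=0$, since otherwise all payments could be raised by a constant. Put $d^2=2L$ and $r^2=\E|\theta-z|^2>0$. For $\lambda\in(0,1)$, let
\[
\theta_\lambda=z+\lambda(\theta-z),\qquad Q_\lambda=\nabla u(\theta_\lambda),\qquad W_\lambda=\theta_\lambda-Q_\lambda .
\]
The density of $\theta_\lambda$ is at most $\lambda^{-N}f$, so $\E|W_\lambda|^2\le\lambda^{-N}d^2$. Also,
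\begin{equation}\label{eq:QQ}
Q-Q_\lambda=(1-\lambda)(\theta-z)-W+W_\lambda .
\end{equation}
The function $x\mapsto u(z+\lambda(x-z))/\lambda$ is convex and nonnegative. It is therefore the rent function of a mechanism with allocation $Q_\lambda$. Mixing this mechanism into the optimal one, and using (\ref{eq:var}) and (\ref{eq:QQ}), we get
\[
\E\big[u(\theta)-u(\theta_\lambda)/\lambda\big]\le\E[W\cdot(Q-Q_\lambda)]\le(1-\lambda)rd+(\lambda^{-N/2}-1)d^2 .
\]
The integrand on the left is nonnegative, by convexity and $u(z)=0$. Divide by $1-\lambda$ and let $\lambda\uparrow1$. Fatou's lemma gives
\begin{equation}\label{eq:B}
\E\Delta\le rd+Nd^2/2,\qquad\text{where }\Delta=Q\cdot(\theta-z)-U\ge0 .
\end{equation}

The subgradient inequalities at $\theta$ and at $\theta_\lambda$ give $U\le[(1-\lambda)Q+\lambda Q_\lambda]\cdot(\theta-z)$. Hence $\Delta\ge\lambda(Q-Q_\lambda)\cdot(\theta-z)$, and by (\ref{eq:QQ}),
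\[
\E\Delta\ge\lambda\big[(1-\lambda)r^2-(1+\lambda^{-N/2})rd\big].
\]
Together with (\ref{eq:B}), this shows that $d>0$. Take $\lambda=N/(N+2)$ and $y=(1-\lambda)r/d$. The two bounds on $\E\Delta$ yield
\[
y^2\le(1+\lambda^{-1}+\lambda^{-N/2})y+1\le(4+e)y+1 .
\]
So $y\le7$, that is, $r/d\le3.5(N+2)$. Finally, $M-|z|^2/2=\Delta-|Q-z|^2/2$. By (\ref{eq:abs}) and (\ref{eq:B}),
\[
\Gamma_1(M)\le\E\Delta+\tfrac12(r+d)^2\le L\big[2r/d+N+(r/d+1)^2\big]\le13(N+3)^2L .\qquad\qed
\]

\medskip
The following identity is used in the next two proofs.

\begin{lemma}\label{lem:id}
Let $C(q)=q^2/2$, and let $q\ge0$ be bounded and nonincreasing on $(0,\sigma)$. Suppose that the consumer of rank $v\in(0,\sigma)$ has type $\theta(v)=v^{-1}\int_0^vq$, allocation $q(v)$, and rent $U(v)=-\int_v^\sigma q\,\theta'$. Then her margin $M(v)$ is nonincreasing in $v$, it is positive when $q(v)>0$, and
\[
\int_0^\sigma D(v)\,dv=\int_0^\sigma\Big(1-\frac{2v}\sigma\Big)M(v)\,dv .
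\]
\end{lemma}

\paragraph{Proof.}
Let $v(x)$ be the length of the interval $\{q>x\}$. Fubini's theorem gives $P(v)=\int_0^{q(v)}\theta(v(x))\,dx$. So $M(v)=\int_0^{q(v)}[\theta(v(x))-x]\,dx$. The integrand is positive, because $\theta(v(x))$ is the average of $q$ over $\{q>x\}$. This proves the first two claims.

Next, $X=\theta^2/2-U=M+D$ satisfies $vX'=-(\theta-q)^2=-2D$. Hence $(v^2X)'=2vM$ and $(vX)'=M-D$. Integrating both over $(0,\sigma)$ gives
\[
\int_0^\sigma(M-D)\,dv=\sigma X(\sigma)=\frac2\sigma\int_0^\sigma vM\,dv.\qquad\qed
\]

\paragraph{Proof of Theorem \ref{thm:region}.}
The inequalities are Theorem \ref{thm:upper}, (\ref{eq:abs}), and (\ref{eq:cs}). They imply $\E S=\Pi+\CS+L\le\Pi(1+\sqrt{G_1(M)})^2$.

Conversely, fix $0<l\le g<1$ and $0\le s\le2\sqrt l$. Let $\gamma=\sqrt l/(1+\sqrt l)<1/2$. Apply Lemma \ref{lem:id} with $\sigma=1$ and $q_n(v)=\min\{v^{-\gamma},n\}$. The allocation is monotone in the type and the rent is given by the envelope formula, so this is a mechanism. It is optimal by Lemma \ref{lem:curve}, and $G_1(M)=L/\Pi$ by Lemma \ref{lem:id}. In $L^2(0,1)$ we have $q_n\to v^{-\gamma}$ and $\theta_n-q_n\to\sqrt l\,v^{-\gamma}$. So the triple converges to $(l,l,2\sqrt l)$.

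Theorem \ref{thm:sharp}, applied to a finitely supported approximation of the law of $M$, gives a market with arbitrarily close margins and loss, and with $\CS=0$. Joining the two markets approximates $(l,l,s)$. Finally, add consumers of type zero, so that the original ones form a share $\sigma$ of the population. This leaves $L/\Pi$ and $\CS/\Pi$ unchanged and turns a Gini coefficient $l$ into $1-\sigma(1-l)$. Choose $\sigma$ to make this equal to $g$. The triples so obtained are dense in the stated set. \qed

\paragraph{Proof of Theorem \ref{thm:oned}.}
(a) Let $\theta(v)=F^{-1}(1-v)$. The virtual value is $(v\theta(v))'$. The optimal allocation is its positive part, and the lowest type served gets no rent (Mussa and Rosen, 1978). If $\sigma$ is the share served, Lemma \ref{lem:id} applies on $(0,\sigma)$. Dividing its identity by $\sigma$ gives the equality. The second claim follows from Theorem \ref{thm:upper}-(a).

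(b) In the one-dimensional market, $\theta(v)=a+1-v$, $q(v)=a+1-2v$, and $U(v)=(1-v)(a-v)$. This gives the stated $L$ and $\CS$, and the payments $P(v)=(a+1-v)^2-a$.

For the two-dimensional market, keep this function $P$ and define
\[
k=\sqrt P,\qquad\tau(v)^2=\frac1{v^2}\int_0^vs^2\,(-P'(s))\,ds,\qquad\phi(v)=\int_v^1\frac{-k'(s)}{\tau(s)}\,ds .
\]
We have $\tau^2\ge2av/3$ and $0<-k'\le(a+1)/\sqrt{a(a-1)}$. So $\phi$ is decreasing, and
\[
0\le\phi\le\frac{\sqrt6\,(a+1)}{a\sqrt{a-1}}\le\frac4{\sqrt3}<\pi .
\]
Let $e=(\cos\phi,\sin\phi)$ and $e^\perp=(-\sin\phi,\cos\phi)$. Give the consumer of rank $v$ the type $\theta=ke+\tau e^\perp$, the product $q=ke$, and the payment $P$. Her rent is zero.

From $\phi'=k'/\tau$ and $(k^2+\tau^2)'=-2\tau^2/v$ we get $\theta'=-(\tau/v)e^\perp$. Thus $(v\theta)'=q$, as Lemma \ref{lem:curve} requires. The utility of rank $v$ from the contract of rank $w$ is
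\[
(\theta(v)-\theta(w))\cdot q(w)=-k(w)\int_w^v\frac{\tau(s)}s\,\sin\big(\phi(w)-\phi(s)\big)\,ds\le0,
\]
whether $v>w$ or $v<w$. So we have a mechanism, and it is optimal by Lemma \ref{lem:curve}. By (\ref{eq:scale}), both markets have profit $\E P/2$. The loss is
\[
\frac12\int_0^1\tau^2\,dv=\int_0^1s(1-s)(a+1-s)\,ds=\frac{2a+1}{12}.\qquad\qed
\]

\paragraph{Proof of Theorem \ref{thm:est}.}
Since $Y$ is a mean-preserving spread of $Y^*$, we have $L\le\Gamma_\rho(Y^*)\le\Gamma_\rho(Y)$. The statistic $\hat\Gamma$ is $\Gamma_\rho$ of the empirical distribution, and $|\psi_\rho'|\le1/\rho$. So $|\hat\Gamma-\Gamma_\rho(Y)|$ is at most $\bar y/\rho$ times the uniform distance between the empirical and true distribution functions. That distance exceeds $x$ with probability at most $2e^{-2nx^2}$ (Massart, 1990). \qed

\paragraph{Proof of Theorem \ref{thm:comp}.}
Let $X_k=S_k-U$ and $X=S-U$. Take $t>0$ that is not an atom of any $X_k$. If seller $k$ adds its products at cost plus $t$, the consumers who take one are, up to a null set, those with $X_k>t$. Hence $t\Pr(X_k>t)\le\E[M_k\one\{X_k>t\}]$. Since $U\ge0$, the event $\{X>t\}$ is the union of the events $\{X_k>t\}$. Summing over $k$ and using $M_k\ge0$, we get
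\[
t\Pr(X>t)\le\E[M\one\{X>t\}].
\]
This extends to all $t>0$ by right-continuity, and it is trivial for $t\le0$. It is (\ref{eq:hyp}) with $\rho=0$ and $Y=M$, so Lemma \ref{lem:rearr} applies. \qed

\paragraph{Proof of Lemma \ref{lem:stab}.}
By the proof of Lemma \ref{lem:basic}-(a), we may restrict attention to nonnegative margins. Then $C(Q)\le P\le\theta\cdot Q$, so all contracts lie in one compact set. Let $\pi$ be a weak limit of laws of $(\theta,Q,P)$ under such mechanisms. The incentive and participation constraints hold on the support of $\pi$. So $\E_\pi[(Q,P)\mid\theta]$ is a mechanism for the limiting population, with at least the limiting profit. By strict convexity of $C$, its profit is strictly higher unless $(Q,P)$ is a function of $\theta$ under $\pi$. Applied to a maximizing sequence for a fixed population, this proves existence. It also shows that optimal mechanisms are functions of $\theta$.

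Averaging two optimal mechanisms shows that they have the same allocation. Charging the larger of their two payments is then also a mechanism, so the payments agree.

For convergence, it remains to show that the optimal profits $\Pi_n$ have $\liminf\Pi_n\ge\Pi$. We use the discounting argument of Madar\'asz and Prat (2017). Couple the types so that $\theta_n\to\theta$ almost surely. Offer $(0,0)$ and the closure of the optimal contracts for $\theta$, with each price reduced by $\varepsilon$ times its margin. Suppose that $\theta_n$ picks the product $q'$, whose original margin is $m'$. Adding the incentive constraints of $\theta_n$ and $\theta$ gives
\[
\varepsilon(m'-M)\ge(\theta_n-\theta)\cdot(Q-q').
\]
The right side is bounded and tends to zero. So $\liminf\Pi_n\ge(1-\varepsilon)\Pi$ for every $\varepsilon\in(0,1)$. Every limit $\pi$ is therefore the law of the unique optimal mechanism. \qed

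\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Armstrong, M. (1996): ``Multiproduct Nonlinear Pricing,'' \emph{Econometrica}, 64, 51--75.

Armstrong, M. (1999): ``Price Discrimination by a Many-Product Firm,'' \emph{Review of Economic Studies}, 66, 151--168.

Aryal, G., and F. Zincenko: ``Identification and Estimation of Multidimensional Screening,'' arXiv:1411.6250.

Bauschke, H., J. Bolte, and M. Teboulle (2017): ``A Descent Lemma Beyond Lipschitz Gradient Continuity,'' \emph{Mathematics of Operations Research}, 42, 330--348.

Bergemann, D., T. Heumann, and S. Morris (2023): ``The Optimality of Constant Mark-Up Pricing,'' arXiv:2301.13827.

Blackwell, D., and L. Dubins (1963): ``A Converse to the Dominated Convergence Theorem,'' \emph{Illinois Journal of Mathematics}, 7, 508--514.

Bobkov, S. (2007): ``On Isoperimetric Constants for Log-Concave Probability Distributions,'' \emph{Lecture Notes in Mathematics}, 1910, 81--88.

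Carroll, G. (2017): ``Robustness and Separation in Multidimensional Screening,'' \emph{Econometrica}, 85, 453--488.

Crawford, G., and M. Shum (2007): ``Monopoly Quality Degradation and Regulation in Cable Television,'' \emph{Journal of Law and Economics}, 50, 181--219.

Haghpanah, N., and J. Hartline (2014): ``Multi-dimensional Virtual Values and Second-degree Price Discrimination,'' arXiv:1404.1341.

Kang, Z. Y., and S. Vasserman (2022): ``Robust Bounds for Welfare Analysis,'' working paper.

Kremer, M., and C. Snyder (2018): ``Worst-Case Bounds on R\&D and Pricing Distortions,'' NBER Working Paper 25119.

Luo, Y., I. Perrigne, and Q. Vuong (2018): ``Structural Analysis of Nonlinear Pricing,'' \emph{Journal of Political Economy}, 126, 2523--2568.

Madar\'asz, K., and A. Prat (2017): ``Sellers with Misspecified Models,'' \emph{Review of Economic Studies}, 84, 790--815.

Massart, P. (1990): ``The Tight Constant in the Dvoretzky--Kiefer--Wolfowitz Inequality,'' \emph{Annals of Probability}, 18, 1269--1283.

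McCann, R. (1997): ``A Convexity Principle for Interacting Gases,'' \emph{Advances in Mathematics}, 128, 153--179.

McCann, R., C. Rankin, and K. S. Zhang (2024): ``The Monopolist's Free Boundary Problem in the Plane,'' arXiv:2412.15505.

Mussa, M., and S. Rosen (1978): ``Monopoly and Product Quality,'' \emph{Journal of Economic Theory}, 18, 301--317.

Rao, M., Y. Chen, B. Vemuri, and F. Wang (2004): ``Cumulative Residual Entropy: A New Measure of Information,'' \emph{IEEE Transactions on Information Theory}, 50, 1220--1228.

Rochet, J.-C., and P. Chon\'e (1998): ``Ironing, Sweeping, and Multidimensional Screening,'' \emph{Econometrica}, 66, 783--826.

Thereze, J., and U. Vaidya (2026): ``Price Discrimination and Revealed Consumer Welfare,'' arXiv:2610.10172.

Wilson, R. (1993): \emph{Nonlinear Pricing}, Oxford University Press.

Yitzhaki, S. (1983): ``On an Extension of the Gini Inequality Index,'' \emph{International Economic Review}, 24, 617--628.

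\endgroup
\end{document}
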